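# Sharp Thresholds for the Integrality Gap of Facility Location with Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study metric facility location with unit demands and non-uniform lower and upper bounds on the load of each open facility. Suppose a rounding scheme may scale the capacities by $\alpha>1$ and the lower bounds by $\beta\in(0,1)$, rounding both outward to integers. We determine exactly when this slack makes the integrality gap finite. For the natural LP the condition is $\alpha\ge2\beta$, and the gap is then $\Theta\big(\frac{\alpha}{(\alpha-1)(1-\beta)}\big)$. After $k\ge1$ rounds of the Sherali–Adams hierarchy the condition is $\alpha\ge(1+1/k)\beta$. Our rounding also gives a polynomial-time $O(\epsilon^{-8})$-approximation for $\alpha=1+\epsilon$ and $\beta=1-\epsilon$.

## 1 Introduction

In facility location with two-sided bounds, we open facilities in a metric space and assign unit demands to them. An open facility $i$ must serve between $L_i$ and $U_i$ demands, and we minimize the opening cost plus the assignment distance.

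Each bound alone is easy to meet approximately. Abrams, Meyerson, Munagala and Plotkin [1] show that with capacities only, the natural LP has a constant gap for every blowup $\alpha>1$. With lower bounds only, any fraction $\beta<1$ of the bounds can be met at constant cost [11, 13]. Together, however, the two bounds interfere. Suppose that $3L/2$ demands share a point with facilities that all have $L_i=U_i=L$. The LP opens one and a half facilities, so a rounding needs $\alpha\ge3/2$ or $\beta\le3/4$.

We ask for which pairs $(\alpha,\beta)$ the LP can be rounded, and how this region grows when the LP is lifted. It turns out that the single-point example, with other demand totals, is the only obstruction. Neither the metric nor non-uniformity moves the threshold.

**Our Results:** Fix $\alpha>1>\beta>0$. An *$(\alpha,\beta)$-solution* assigns every demand to an open facility and gives each open facility $i$ a load between $\lfloor\beta L_i\rfloor$ and $\lceil\alpha U_i\rceil$. The *$(\alpha,\beta)$-gap* of a relaxation is the least $\Gamma$ such that, on every instance, a feasible point of cost $Z$ implies an $(\alpha,\beta)$-solution of cost at most $\Gamma Z$.

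1. The gap of the natural LP is finite if and only if $\alpha\ge2\beta$. Throughout this region, including its boundary line, it is $\Theta\big(\frac{\alpha}{(\alpha-1)(1-\beta)}\big)$ (Theorems 2.6 and 3.6).

2. After $k\ge1$ Sherali–Adams rounds, the gap is finite if and only if $\alpha\ge(1+1/k)\beta$. Thus the first round does not move the threshold, and every later round does. For instances with $U_i\ge\rho L_i$, both thresholds hold with $\rho\alpha$ in place of $\alpha$ (Theorem 3.6).

3. We can find a $(1+\epsilon,1-\epsilon)$-solution of cost $O(\epsilon^{-8})$ times the unrelaxed optimum, in time polynomial in the input size and $1/\epsilon$ (Theorem 3.7).

**Previous Results:** Abrams et al. [1] add non-uniform lower bounds to any capacitated algorithm with $\beta=1/4$. Their fraction tends to $1/3$ as $U_i/L_i$ grows. Friggstad, Rezapour and Salavatipour [8] round an LP with uniform capacities, violating both bounds by constant factors. Grover, Gupta and Dabas [10] obtain $\alpha=5/2$ when both bounds are uniform. The same authors [12] obtain $\alpha=2$ when one bound is uniform, and $\alpha=1+\epsilon$ if in addition $U_i\ge2L_i$. The algorithms of [10, 12] meet the lower bounds exactly, which ours do not. We know of no published constant-factor algorithm for general instances with $\alpha/\beta<2$.

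Without any slack, Kolliopoulos and Moysoglou [15] show that the gap stays unbounded after a linear number of Sherali–Adams rounds, even with only one kind of bound.

**Our Techniques:** We build a forest of clusters from small distances to large ones. Each cluster is *flexible*: it can serve its own demand, or any slightly larger amount. We then push demand down the forest. A cluster is solved as a single-point instance as soon as its children would overflow, and the overflowing demand pays for this. For the lifted LP we show that a facility is either small compared with the demand around it, or lies in a nearly isolated region, or can be charged to long assignments. The lifted constraints are needed only in the isolated regions.

Several ingredients come from earlier work. We use filtering [18] and region growing [3]. Comparing a facility with its neighboring demand follows [1]. Treating isolated regions with stronger constraints follows work on capacitated $k$-median [16, 7, 6], and rounding inside the ellipsoid method follows [5, 2]. Conditioning on large items is familiar from knapsack [14]. Our lower bound adapts Grigoriev's knapsack moments [9].

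**Related Problems:** With only one kind of bound, constant factors are known without violation. See [19, 4, 2] for capacities and [21, 17] for lower bounds.

## 2 The Natural Relaxation

Let $J$ be the set of $n$ demands and $I$ the set of facilities, with distances $d$. Points may be co-located. Facility $i$ has cost $c_i\ge0$ and integer bounds $0\le L_i\le U_i$. For a vector $u$ and a set $A$ we write $u(A)=\sum_{i\in A}u_i$.

### 2.1 Integer Program Formulation

The variable $y_i$ opens facility $i$, and $f_{ij}$ assigns demand $j$ to it.

$$\text{Minimize}\ \sum_i c_iy_i+\sum_{i,j}f_{ij}\,d(i,j)$$

$$\begin{array}{ll}
\sum_i f_{ij}=1 & \forall j\\
L_iy_i\le\sum_j f_{ij}\le U_iy_i & \forall i\\
f_{ij}\le y_i & \forall i,j\\
f_{ij},y_i\in\{0,1\} & \forall i,j
\end{array}$$

The natural LP lets the variables range over $[0,1]$.

Put $a_i=\beta L_i$ and $b_i=\alpha U_i$. It suffices to find a fractional assignment that gives every open facility a load in $[a_i,b_i]$. Integrality of minimum-cost flow then gives an $(\alpha,\beta)$-solution of no greater cost.

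We say that a set $A$ of facilities *can serve* $T$ if some $O\subseteq A$ has $a(O)\le T\le b(O)$. All our upper bounds assume, for some integer $k\ge1$, that

$$b_i\ge(1+1/k)\,a_i\qquad\text{for all }i.\tag{1}$$

**Lemma 2.1.** *Assume (1). Let $O$ and $N$ be disjoint, with $a(O)\le T\le b(O\cup N)$ and $a_i\le T/(k+1)$ for all $i\in N$. Then $O\cup N$ can serve $T$. If $k=1$, it is enough that $a_i\le T$ for all $i\in N$.*

*Proof.* Add facilities of $N$ to $O$ until $b(O)\ge T$. Before each addition $b(O)<T$, so $a(O)<kT/(k+1)$. Hence $a(O)\le T$ after it. If $k=1$ and some $i\in N$ has $T/2<a_i\le T$, then $i$ alone serves $T$. □

### 2.2 Rounding the Fractional Solution

Fix a feasible point $(f,y)$ of cost $Z$. Let $m_i=\sum_jf_{ij}$, and discard the facilities with $m_i=0$. We first move the demand as the LP does, at cost at most $Z$. From now on, $m_i$ units of demand are located at $i$.

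Define the *size* $w_i=m_i/y_i$. Then $L_i\le w_i\le U_i$ and $m_i\le w_i\le n$. We fold the opening costs into the distances by setting

$$\Delta(i,i')=\max\{d(i,i'),\,c_i/w_i,\,c_{i'}/w_{i'}\},\qquad B(i,r)=\{i':\Delta(i,i')\le r\}.$$

The function $\Delta$ is symmetric and obeys the triangle inequality. Although $\Delta(i,i)$ may be positive, every nonempty ball contains its center. Finally, let

$$z_{ii'}=\sum_jf_{ij}f_{i'j},\qquad \ell_i(r)=\sum_{i'\notin B(i,r)}z_{ii'},\qquad \ell(r)=\sum_i\ell_i(r).$$

The matrix $z$ is symmetric, and its row sums are the $m_i$.

**Lemma 2.2.** *(a) For every facility $i$ and set $W$, we have $\sum_{i'\notin W}z_{ii'}\ge m_i(1-m(W)/w_i)$.*

*(b) If $r_t=\lambda^tr_0$ with $r_0>0$ and $\lambda\ge4$, then $\sum_{t\ge0}r_t\,\ell(r_t)\le\frac83Z$.*

*Proof.* Since $f_{ij}\le y_i$, we have $z_{ii'}\le y_im_{i'}=m_im_{i'}/w_i$. This gives (a).

For every $j$ we have $\Delta(i,i')\le d(i,j)+d(i',j)+c_i/w_i+c_{i'}/w_{i'}$. Multiplying by $f_{ij}f_{i'j}$ and summing gives $\sum z_{ii'}\Delta(i,i')\le2Z$. The radii $r_t$ below $\Delta(i,i')$ sum to at most $\frac43\Delta(i,i')$, which gives (b). □

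We maintain a forest of *clusters*. Demand that belongs to no cluster is *free*, and a facility that belongs to no cluster is *unused*. A new cluster $G$ is formed from some current roots, which become its children, together with some unused facilities and some free demand.

Let $F(G)$ be its set of facilities and $D(G)>0$ its total demand, both including those of its children. Its *support* consists of $F(G)$ and the locations of its demand. Its *diameter* is the maximum of $\Delta(i,i')$ over $i,i'$ in the support, including $i=i'$. We put a facility into a cluster only when no free demand will remain at it.

Fix $\gamma\in(1,\alpha]$. A cluster $G$ is *flexible* if

- $F(G)$ can serve every $T\in[D(G),\gamma D(G)]$, and
- $w_i\le2D(G)$ for all $i\in F(G)$.

Algorithm 1 describes one phase. It has a parameter $\theta$, and we use one of two settings: either $k=1$ and $\theta=\max\{\beta,1/2\}$, or $\theta=k+1$.

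**Algorithm 1** One Clustering Phase with Radius $r$

1. Call $i$ *heavy* if $m(B(i,r))\ge\theta w_i$.
2. While some heavy $i$ has free demand and $B(i,r)$ contains at least $w_i$ free demand, form a childless cluster from $i$ and $w_i$ units of this demand. Include all the free demand at $i$.
3. Let $H$ be the set of heavy facilities that still have free demand. Scan $H$ by non-increasing size. Make $i$ a *center* unless an earlier center $i'$ has $\Delta(i,i')\le4r$.
4. For each center $i$, start a cluster with facility $i$, all free demand in $B(i,r)$, and all roots whose support meets $B(i,r)$.
5. Add each other facility of $H$, with its remaining free demand, to the cluster of an earlier center within $4r$.

**Lemma 2.3.** *Assume (1), and suppose all roots are flexible and have diameter at most $2r$. Then Algorithm 1 creates flexible clusters of diameter at most $8r$, and leaves no free demand at heavy facilities.*

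*Proof.* A cluster from Step 2 has diameter at most $2r$. It is flexible because $a_i\le w_i$ and $\gamma w_i\le b_i$.

Centers are more than $4r$ apart. Their balls are therefore disjoint, and no root meets two of them, so Step 4 is well defined. The support of the resulting cluster lies within $4r$ of its center, which bounds the diameter. Steps 4 and 5 take all free demand at $H$.

Let $G$ be the cluster of a center $i$. Let $D=D(G)$, let $D'$ be the total demand of its children, and let $N$ be its set of newly added facilities. The cluster contains all demand located in $B(i,r)$, and $i$ is largest in $N$. Hence

$$D\ge\theta w_i\ge\theta w_{i'}\qquad\text{for all }i'\in N.$$

In particular $w_{i'}\le2D$. After Step 2 the ball $B(i,r)$ held less than $w_i$ free demand, and every other $i'\in N$ brings at most $w_{i'}$. So $D-D'\le w(N)$.

Let $T=tD$ with $1\le t\le\gamma$. Each child $G'$ can serve $tD(G')$. The union $O$ of the serving sets has $a(O)\le tD'\le b(O)$, and $b(N)\ge\alpha w(N)\ge t(D-D')$. Thus $a(O)\le T\le b(O\cup N)$.

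For $i'\in N$ we have $a_{i'}\le\beta T/\theta$. This is at most $T$ in the first setting of $\theta$, and at most $T/(k+1)$ in the second. Lemma 2.1 shows that $F(G)$ can serve $T$. □

The *price* of a unit of demand is the diameter of the first cluster it enters. Let $\Phi$ be the total price of all demand.

**Lemma 2.4.** *If all clusters are flexible and no demand is free, there is an $(\alpha,\beta)$-solution of cost at most $Z+\frac{4\gamma}{\gamma-1}\Phi$.*

*Proof.* We work from the roots down. A cluster $G$ is responsible for its demand and for whatever its parent hands to it. We maintain that this total $T$ lies in $[D(G),\gamma D(G)]$. At a root, $T=D(G)$. Let $D'$ be the total demand of the children of $G$.

If $T\le\gamma D'$, we hand the other $T-D'$ units to the children in proportion to their demands. This preserves the invariant.

If $T>\gamma D'$, which always holds at a leaf, we stop at $G$. We open a minimal set $O\subseteq F(G)$ with $a(O)\le T\le b(O)$, and divide the $T$ units among its facilities within their bounds. By minimality, any $i\in O$ satisfies $w(O)\le b(O\setminus\{i\})+w_i\le3T$. If $R$ is the diameter of $G$, then $c_i\le Rw_i$, so opening $O$ costs at most $3TR$.

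The $D'$ units of the children travel at most $R$ each. Each of the other $T-D'$ units first entered $G$ or an ancestor of $G$. Its price is therefore at least $R$, and it travels at most its price. Let $\Pi$ be the total price of these units. Then $\Pi\ge(1-1/\gamma)TR$, and the cost at $G$ is at most

$$\Pi+(3+1/\gamma)\,TR\le\frac{4\gamma}{\gamma-1}\,\Pi .$$

The clusters where we stop have disjoint facility sets, and each unit is served in exactly one of them. Summing over them and adding the initial move proves the lemma. □

**Theorem 2.5.** *If $\alpha U_i\ge2\beta L_i$ for all $i$, then a feasible point of the natural LP of cost $Z$ can be rounded in polynomial time to an $(\alpha,\beta)$-solution of cost at most $\frac{700\,\alpha}{(\alpha-1)(1-\beta)}Z$.*

*Proof.* Take $k=1$, $\gamma=\alpha$ and $\theta=\max\{\beta,1/2\}$. Run Algorithm 1 with radii $r_t=4^tr_0$, where $8r_0>0$ is below every positive value of $\Delta$. Lemma 2.3 applies to every phase, and demand clustered in phase $0$ has price zero.

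By Lemma 2.2(a), a facility that is not heavy in phase $t$ has $m_i\le\ell_i(r_t)/(1-\theta)$. So at most $\ell(r_t)/(1-\theta)$ demand is free after phase $t$. In particular, none is free once $r_t\ge\max\Delta$. Demand clustered in phase $t+1$ has price at most $32r_t$. By Lemma 2.2(b),

$$\Phi\le\frac{256\,Z}{3(1-\theta)}\le\frac{512\,Z}{3(1-\beta)},$$

and Lemma 2.4 gives the cost bound.

The number of phases is polynomial. Finding a serving set is a knapsack problem with integer weights $L_i\le n$, which dynamic programming solves in polynomial time. □

### 2.3 Cost Versus Slack Tradeoff

Two standard one-sided examples show that this bound has the right order.

**Theorem 2.6.** *If $\alpha\ge2\beta$, the $(\alpha,\beta)$-gap of the natural LP lies between $\frac18$ and $700$ times $\frac{\alpha}{(\alpha-1)(1-\beta)}$.*

*Proof.* The upper bound is Theorem 2.5.

Place $n=\lceil\alpha U\rceil+1$ demands at one point. Add a facility of cost $0$ with bounds $[0,U]$, and one of cost $1$ with bounds $[0,n]$. The LP pays $1-U/n$, while every $(\alpha,\beta)$-solution pays $1$. As $U\to\infty$ the ratio tends to $\alpha/(\alpha-1)$. This suffices when $\beta\le2/3$.

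If $\beta>2/3$, then $\alpha/(\alpha-1)<4$. Take two points at distance $1$. Each has $u=\lfloor\beta L\rfloor-1$ demands and a facility of cost $0$ with bounds $[L,2L]$. For large $L$, the LP can open both facilities to extent $y=u/L\ge1/2$ and send a fraction $1-y$ of each demand across. It pays $2u(1-y)$. An $(\alpha,\beta)$-solution cannot open both facilities, so it pays $u$. The ratio tends to $1/(2(1-\beta))$. □

## 3 Lifting the Relaxation

We now assume (1) for an arbitrary $k\ge1$, and put $\epsilon=\min\{\alpha-1,1-\beta\}<1$. For $A\subseteq I$ and $S\subseteq J$, define the *leak*

$$\Lambda(A,S)=\sum_{i\in A,\ j\notin S}f_{ij}+\sum_{i\notin A,\ j\in S}f_{ij}.$$

A feasible point of the LP is *$\eta$-sound* if, whenever $S\neq\emptyset$ and $\Lambda(A,S)\le\eta|S|$, the set $A$ can serve every $T$ with $\big|T-|S|\big|\le\epsilon|S|/2$. We first round sound points, and then show that lifting produces them.

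### 3.1 Algorithm

Let $(f,y)$ be $\eta$-sound, where $0<\eta\le\epsilon/8$. We keep the notation of Section 2.2 and set

$$\theta=k+1,\qquad\gamma=1+\epsilon/4,\qquad\tau=\eta/10,\qquad h=\lceil2\theta/\tau\rceil .$$

A phase with scale $s$ starts with all roots flexible and of diameter at most $s$.

**Algorithm 2** One Clustering Phase with Islands, at Scale $s$

1. Let $g=2(h+1)s$ and $r=9\theta g$. Call $i$ *light* if $m(B(i,s))\ge w_i/2$ and $m(B(i,r))<\theta w_i$. Link two light facilities if $\Delta(i,i')\le g$.
2. For each connected component $K$, let $K_t=\bigcup_{i\in K}B(i,ts)$. Choose $t\in\{1,\dots,h\}$ with $m(K_{t+1}\setminus K_t)\le\tau m(K_t)$, and call $W=K_t$ the *region* of $K$.
3. For each region $W$ with $\sum_{i\in W}\ell_i(s)\le\tau m(W)$, form a cluster, called an *island*. It takes all roots whose support meets $W$, all free demand in $W$, and all unused $i\in W$ with $w_i\le2m(W)$.
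4. Run Algorithm 1 with radius $r$.

### 3.2 Analysis

**Lemma 3.1.** *The choice in Step 2 is possible. Regions are disjoint, and no root meets two of them. Islands have diameter at most $2r$.*

*Proof.* Fix $i\in K$. We claim that $K\subseteq B(i,4\theta g)$. Otherwise a path of links from $i$ leaves this ball. It then contains light facilities $i_1,\dots,i_{2\theta}$ with

$$(2u-1)g<\Delta(i,i_u)\le2ug\qquad(u=1,\dots,2\theta).$$

These are pairwise more than $g\ge2s$ apart, so the balls $B(i_u,s)$ are disjoint. Let $B(i_v,s)$ have the least demand among them. All these balls lie in $B(i_v,r)$, so $m(B(i_v,r))\ge2\theta\,m(B(i_v,s))\ge\theta w_{i_v}$. This contradicts the lightness of $i_v$.

It follows that $K_{h+1}\subseteq B(i,r)$, and hence $m(K_{h+1})<\theta w_i\le2\theta\,m(K_1)$. One of the $h$ shells $K_{t+1}\setminus K_t$ therefore has demand at most $\tau m(K_1)\le\tau m(K_t)$.

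The sets $K_{h+1}$ of different components are disjoint, because $2(h+1)s=g$. A root that meets $K_t$ has its support in $K_{t+1}\subseteq B(i,r)$. The remaining claims follow. □

**Lemma 3.2.** *Every island is flexible.*

*Proof.* Let $G$ be the island of $W=K_t$, and let $M=m(W)$. The island contains all demand located in $W$, and its support lies in $K_{t+1}$. Thus $M\le D(G)\le(1+\tau)M$, and all its facilities have size at most $2D(G)$.

Let $A=\{i\in W:w_i\le2M\}$. A facility of $A$ is either added in Step 3 or belongs to a root meeting $W$. So $A\subseteq F(G)$.

A pair $i\in W$, $i'\notin W$ has either $\Delta(i,i')>s$ or $i'\in K_{t+1}\setminus K_t$. By the tests in Steps 2 and 3,

$$\sum_{i\in W,\ i'\notin W}z_{ii'}\le2\tau M.\tag{2}$$

Let $q_j=\sum_{i\in W}f_{ij}$ and $S=\{j:q_j\ge1/2\}$. The left side of (2) equals $\sum_jq_j(1-q_j)$. Hence

$$\big||S|-M\big|\le\Lambda(W,S)=\sum_j\min\{q_j,1-q_j\}\le4\tau M .$$

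By Lemma 2.2(a), each $i\in W\setminus A$ contributes at least $m_i/2$ to (2). So $m(W\setminus A)\le4\tau M$. Since $\tau\le\epsilon/80$, we have $|S|\ge0.95M>0$, and

$$\Lambda(A,S)\le\Lambda(W,S)+m(W\setminus A)\le8\tau M\le\eta|S|.$$

Every $T\in[D(G),\gamma D(G)]$ satisfies

$$1-\frac\epsilon2\le\frac1{1+4\tau}\le\frac{T}{|S|}\le\frac{(1+\epsilon/4)(1+\tau)}{1-4\tau}\le1+\frac\epsilon2 .$$

By soundness, $A$ can serve $T$. □

**Theorem 3.3.** *Assume (1) and $0<\eta\le\epsilon/8$. An $\eta$-sound point of cost $Z$ can be rounded to an $(\alpha,\beta)$-solution of cost $O(k^4\epsilon^{-1}\eta^{-3})\,Z$. The running time is polynomial in the input size, $k$ and $1/\eta$. Soundness is used only for the pairs $(A,S)$ built in Lemma 3.2.*

*Proof.* Let $\lambda=8r/s=O(k^2/\eta)$. Run Algorithm 2 at scales $s_t=\lambda^ts_0$, where $\lambda s_0>0$ is below every positive value of $\Delta$. By Lemmas 3.1, 3.2 and 2.3, the clusters created in phase $t$ are flexible and have diameter at most $s_{t+1}$. Demand clustered in phase $0$ has price zero.

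Suppose $i$ has free demand after the phase with scale $s$. Then $i$ is not heavy, so there are two cases. If $m(B(i,s))<w_i/2$, then $m_i\le2\ell_i(s)$ by Lemma 2.2(a). Otherwise $i$ is light, and it lies in a region $W$ that did not become an island. That region has $m(W)<\tau^{-1}\sum_{i'\in W}\ell_{i'}(s)$.

Regions are disjoint, so at most $(2+1/\tau)\ell(s)$ demand is free after the phase. None is free once $s\ge\max\Delta$. Demand clustered in the next phase has price at most $\lambda^2s$. Lemma 2.2(b) gives $\Phi\le\frac83\lambda^2(2+1/\tau)Z$, and Lemma 2.4 completes the proof. □

### 3.3 The Sherali–Adams Threshold

Write the constraints of the LP as $C\ge0$. This includes $0\le v\le1$ for every variable $v$, and each equation counts as two inequalities. A *literal* is $v$ or $1-v$, where $v$ is any $y_i$ or $f_{ij}$.

A *level-$k$ solution* [20] is a linear functional $E$ on polynomials of degree at most $k+1$, taken modulo $v^2=v$. It satisfies $E[1]=1$, and $E[CQ]\ge0$ for every constraint $C\ge0$ and every product $Q$ of at most $k$ literals. Its *point* is $(E[f_{ij}],E[y_i])$. Level $0$ is the natural LP.

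If $k\ge1$ and $E[v]>0$, then *conditioning on $v$* gives the level-$(k-1)$ solution $Q\mapsto E[vQ]/E[v]$. Conditioning preserves any equation $E[y_i]=1$, because $0\le E[v(1-y_i)]\le E[1-y_i]$. Conditioning on $f_{ij}$ creates this equation, because $f_{ij}\le y_i$.

**Lemma 3.4.** *Assume (1). The point of a level-$k$ solution is $(\epsilon/8)^{k+1}$-sound.*

*Proof.* Let $\delta=\epsilon/8$, and regard $\Lambda=\Lambda(A,S)$ as a sum of variables. Suppose that $E[\Lambda]\le\delta^{k+1}|S|$ and $\big|T-|S|\big|\le\epsilon|S|/2$. Call $i\in A$ *big* if $a_i>T/(k+1)$, and let $N$ be the rest of $A$.

We maintain a set $O$ of $t$ big facilities and a level-$(k-t)$ solution $E$ such that

$$E[y_i]=1\ \text{ for } i\in O,\qquad E[\Lambda]\le\delta^{k+1-t}|S|.$$

Initially $t=0$. Suppose that $t<k$ and that the current point sends more than $\delta|S|$ demand from $S$ to big facilities outside $O$. The assignment equations give

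$$\sum_{j\in S}\sum_{i\in I}E[f_{ij}\Lambda]=|S|\,E[\Lambda],$$

and all terms are nonnegative. By averaging, some $j\in S$ and some big $i\notin O$ have $E[f_{ij}]>0$ and $E[f_{ij}\Lambda]/E[f_{ij}]\le E[\Lambda]/\delta$. We condition on $f_{ij}$ and add $i$ to $O$.

When this process stops, the current point is feasible for the LP and has leak at most $\delta|S|$. The total load of $A$ is then at most $(1+\delta)|S|$, and the facilities of $O$ are fully open. Hence

$$a(O)\le(1-\epsilon)(1+\delta)|S|\le T.$$

If $t=k$, then $a(O)>kT/(k+1)$. By (1) we get $b(O)>T$, so $O$ serves $T$.

If $t<k$, then $O\cup N$ receives at least $(1-2\delta)|S|$ demand. So $b(O\cup N)\ge(1+\epsilon)(1-2\delta)|S|\ge T$, and Lemma 2.1 applies. □

We now show that condition (1) cannot be weakened.

**Lemma 3.5.** *Let $k\ge1$, $\rho\ge1$ and $\rho\alpha/\beta<1+1/k$. There is a feasible instance with $U_i\ge\rho L_i$ for all $i$ that has a level-$k$ solution of cost $0$, while every $(\alpha,\beta)$-solution costs $1$.*

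*Proof.* For a large integer $w$ and $U=\lceil\rho w\rceil$, choose an integer $n$ with

$$k\lceil\alpha U\rceil<n<(k+1)\lfloor\beta w\rfloor .$$

Since $\alpha>1$, we may assume that $w\ge k+2$ and $n-kw\ge k+2$.

Place $n$ demands at one point, with $M$ facilities of cost $0$ and bounds $[w,U]$. We choose $M$ later. No $(\alpha,\beta)$-solution uses only these facilities, since $k$ of them are too few and $k+1$ are too many. Add one facility of cost $1$ with bounds $[0,n]$. We set all its variables to zero and ignore it below.

*The functional.* Write $(x)_p=x(x-1)\cdots(x-p+1)$ and $q=n/w>k$. Let $\mu$ be a multilinear monomial of degree at most $k+2$. If $\mu$ assigns some demand to two facilities, put $E[\mu]=0$. Otherwise let $P$ be the set of facilities that occur in $\mu$, and let $p=|P|$. Let $t_i$ be the number of demands that $\mu$ assigns to $i$, and let $t=\sum_it_i$. Put

$$E[\mu]=\frac{(q)_p}{(M)_p}\cdot\frac{\prod_{i\in P}(w)_{t_i}}{(n)_t}.$$

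For $\mu$ of degree at most $k$, we have three identities:

$$E[\mu f_{ij}y_i]=E[\mu f_{ij}],\qquad\sum_iE[\mu f_{ij}]=E[\mu],\qquad\sum_jE[\mu f_{ij}]=w\,E[\mu y_i].$$

The first is immediate. So is the second if $\mu$ already assigns $j$. If it does not, the second reduces to

$$\sum_{i\in P}\frac{w-t_i}{n-t}+\frac{(q-p)w}{n-t}=1 .$$

The third reduces to $t_i+(n-t)\frac{w-t_i}{n-t}=w$.

These identities give the lifted assignment equations and lower bounds. They also let us replace $y_i-f_{ij}$ by $y_i(1-f_{ij})$, and $Uy_i-\sum_jf_{ij}$ by $(U-w)y_i$. It remains to prove that $E[Q]\ge0$ for every product $Q$ of at most $k+2$ literals that involves at most $k+1$ facilities.

*Nonnegativity.* Let $\mu$ be the product of the positive literals of $Q$, with $P$, $p$, $t_i$ and $t$ as above. We have $E[Q]=0$ if $\mu$ assigns a demand twice. The same holds if $Q$ contains a literal $1-v$ where $v$ occurs in $\mu$, or where $v=y_i$ with $i\in P$.

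In all other cases, expand the negative literals. Terms that involve a facility outside $P$ are $O(M^{-p-1})$. Therefore

$$E[Q]=\frac{(q)_p}{(M)_p}\,\phi+O(M^{-p-1}),$$

where $\phi$ does not depend on $M$. Also $(q)_p>0$, since $p\le k+1$. We claim that $\phi>0$.

Suppose $p\le k$. Give the facilities of $P$ disjoint, uniformly random sets of $w$ demands. Then $\phi$ is the probability that all literals of $Q$ concerning $P$ hold. This probability is positive. Indeed $t_i\le w$, and the $n-pw\ge k+2$ unassigned demands can include all those that occur only in negative literals.

Suppose $p=k+1$. Then $Q$ has at most one negative literal. So $\phi$ equals $\prod_i(w)_{t_i}/(n)_t$, possibly multiplied by one factor $1-\frac{w-t_i}{n-t}$. If this factor occurs, then $t\le k+1$ and $n-t>w$, so it is positive.

Up to symmetry there are finitely many products $Q$, and their number does not depend on $M$. A sufficiently large $M$ therefore works for all of them. □

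**Theorem 3.6.** *Let $\alpha>1>\beta>0$, $\rho\ge1$ and $k\ge0$. Over the instances with $U_i\ge\rho L_i$ for all $i$, the $(\alpha,\beta)$-gap of level $k$ is finite if and only if*

$$\frac{\rho\alpha}{\beta}\ge1+\frac1{\max\{k,1\}} .$$

*When this holds and $k\ge1$, the gap is $O\big(k^4(8/\epsilon)^{3k+4}\big)$, where $\epsilon=\min\{\alpha-1,1-\beta\}$.*

*Proof.* Sufficiency for $k=0$ is Theorem 2.5. For $k\ge1$ the condition implies (1), and we combine Lemma 3.4 with Theorem 3.3. Necessity is Lemma 3.5, whose case $k=1$ also covers level $0$. □

### 3.4 Arbitrarily Small Slack in Polynomial Time

Theorem 3.6 shows that reaching $\alpha=1+\epsilon$ and $\beta=1-\epsilon$ takes $\Theta(1/\epsilon)$ rounds. An algorithm can avoid the hierarchy by enforcing soundness directly.

**Theorem 3.7.** *Given a feasible instance and a rational $\epsilon\in(0,1)$, we can find a $(1+\epsilon,1-\epsilon)$-solution of cost $O(\epsilon^{-8})$ times the optimum, in time polynomial in the input size and $1/\epsilon$.*

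*Proof.* Condition (1) holds with $k=\lceil1/\epsilon\rceil$. Call a pair $(A,S)$ *balanced* if some $O\subseteq A$ has

$$L(O)\le(1+\epsilon/4)|S|\qquad\text{and}\qquad U(O)\ge(1-\epsilon/4)|S| .$$

The knapsack dynamic program tests this in polynomial time. Such a set has $a(O)\le(1-\epsilon/2)|S|$ and $b(O)\ge(1+\epsilon/2)|S|$. So a balanced pair satisfies the conclusion required by soundness.

In an integer solution, the total load of $A$ differs from $|S|$ by at most $\Lambda(A,S)$. If the leak is below $\epsilon|S|/4$, the open facilities of $A$ show that the pair is balanced. Hence every unbalanced pair gives the valid inequality

$$\Lambda(A,S)\ge\epsilon|S|/4.\tag{3}$$

Given a budget $Z$, run the ellipsoid method on the LP with the inequalities (3) and the constraint that the cost is at most $Z$. When a query point satisfies the LP and the budget, apply Theorem 3.3 with $\eta=\epsilon/8$. Test each pair $(A,S)$ built in Lemma 3.2.

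These pairs have leak at most $\epsilon|S|/8$. If one is unbalanced, it therefore gives a violated inequality (3), which we return to the ellipsoid method. If all are balanced, the rounding succeeds at cost $O(\epsilon^{-8})Z$.

In polynomial time we thus either obtain a solution or prove that the optimum exceeds $Z$. After scaling the costs and distances to integers, binary search on $Z$ completes the proof. □

## 4 Conclusions

For the natural LP and for every Sherali–Adams level, the slack needed for a finite gap is already determined by instances on a single point. Our bound on the gap at level $k$ is exponential in $k$, and we do not know whether this is necessary at the threshold. It would also be interesting to find the thresholds of the Lasserre hierarchy. Finally, we do not obtain a constant-factor approximation that meets both bounds exactly. By [15], a constant number of Sherali–Adams rounds cannot provide one.
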